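# A rectified out-in degree Laplacian: memoryless average consensus over every fixed strongly connected digraph

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local protocols for average consensus over unbalanced digraphs give each agent an additional state, such as a push-sum weight or a surplus. We show that none is needed if the graph is fixed, the agents know their out-degrees, and each update uses two exchanges. Let $L_1$ and $L_2$ be the out-degree and in-degree Laplacians. On every strongly connected digraph, the flow $\dot x=-L_1[L_2x]_+$ converges exponentially to the initial average, and so does a discrete-time version that needs no tuning. A superlinear rectifier reaches accuracy $\varepsilon$ from data in $[0,1]$ in time polynomial in $1/\varepsilon$, the number of agents, and the maximal hitting time of the graph. For local memoryless protocols on large networks, the second exchange is necessary. The construction also minimizes sums of smooth, strongly convex scalar costs, for all positive gains in continuous time. For vector costs it needs either a large coupling gain or a shared iteration counter.

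**Key Words:** Multiagent systems; Unbalanced digraph; Average consensus; Memoryless protocol; Distributed optimization; Hitting time

## 1 Introduction

Average consensus is the basic operation behind distributed optimization. In its classical form, each agent stores one number and updates it from the numbers it hears. Over a strongly connected digraph, the Laplacian flow finds the average only if the graph is weight-balanced [1]. The known local remedies enlarge the state. Push-sum [2] carries a weight by which each agent divides its value. References [3, 4] record every state change in a surplus variable. Balancing algorithms [5] store and adapt the edge weights, and finite-time algorithms such as those in [6] store a history of the execution. A survey is given in [7].

Optimization algorithms inherit these devices. The methods in [8–10] converge over unbalanced digraphs, with prescribed initial values and with parameters that depend on the graph. Reference [11] removes the initialization for balanced weights, at the price of an internal state that grows without bound. Reference [12] treats unbalanced digraphs with an initialization-free eigenvector estimator, which requires identifiers and $n$ states per agent.

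Wang, Wang, Wang and Wang [13] proposed another route. Their "out-in degree" Laplacian $L_1L_2$ has zero row sums and zero column sums on every digraph, and it is evaluated by two local exchanges. It could therefore replace a balanced Laplacian without any estimation. However, the results of [13] assume that its nonzero eigenvalues have positive real parts, and this fails already on a directed cycle with five agents (Section 6). Average consensus over general strongly connected digraphs is left there as future work.

This paper shows that the route succeeds on every strongly connected digraph once a rectifier is placed between the two factors. The contributions are as follows.

1) On every fixed strongly connected digraph, the flow
$$\dot x=-L_1[L_2x]_+ \tag{1}$$
and a discrete-time version of it reach the exact average exponentially (Theorems 1 and 3). To the best of our knowledge, these are the first local protocols that do so with the estimate as the only state. They use no identifiers and no global parameter.

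2) With a superlinear rectifier, the convergence time for data in $[0,1]$ is polynomial in $n$, $1/\varepsilon$ and the maximal hitting time $H$ (Theorem 3). The exponent of $H$ can be made arbitrarily close to one. No scheme that moves nonnegative mass with the same splitting weights has a smaller exponent, even a centralized one (Theorem 4).

3) For smooth, strongly convex scalar costs, a rectified form of the algorithm of [13] converges exponentially for all positive gains and from every initial state, with bounded internal variables (Theorem 2). For vector costs, it converges when the coupling gain is large. A second algorithm handles vector costs without tuning to the graph and without auxiliary states, using local minimizations and a shared iteration counter (Theorem 5).

4) On large networks, no local memoryless protocol that sees only the values of in-neighbors averages on all strongly connected digraphs. No anonymous local memoryless flow averages under arbitrary switching (Theorem 6).

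The closest earlier idea is due to Cai and Ishii [4], who use a one-sided update to keep their surpluses nonnegative and the minimum state nondecreasing. We also use the minimum as a Lyapunov function, but there is no surplus state. Conservation of the gradient sum comes from [14], and the proportional-integral structure from [15, 16]. Hitting times are a standard tool in chip-firing [17] and load balancing [18].

Section 2 gives the model and three lemmas. Sections 3 and 4 treat continuous and discrete time. Section 5 proves the impossibility results, Section 6 gives examples, and Section 7 concludes.

*Notations:* $[s]_+=\max\{s,0\}$ is applied entrywise, $1_n$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For vector states, graph matrices and minima act on each coordinate separately.

## 2 Problem Formulation

Consider $n\ge2$ agents on a digraph $G$ without self-loops. Its adjacency matrix $A=[a_{ij}]$ has $a_{ij}>0$ if $j$ transmits to $i$, and $a_{ij}=0$ otherwise. Put $d_j^{out}=\sum_i a_{ij}$ and $d_i^{in}=\sum_j a_{ij}$, and let $D_1$ and $D_2$ be the corresponding diagonal matrices. The two Laplacians are $L_1=D_1-A$ and $L_2=D_2-A$.

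Agent $i$ holds a differentiable cost $f_i:\mathbb R^m\to\mathbb R$, and the agents seek
$$x^*=\arg\min_{x\in\mathbb R^m}\sum_{i=1}^n f_i(x).$$

**Assumption 1** *Each $f_i$ is $\varpi_i$-strongly convex with $\varpi_i>0$, and $\nabla f_i$ is $\theta_i$-Lipschitz. Agent $i$ knows $\varpi_i$.*

We write $\varpi=\min_i\varpi_i$, $\theta=\max_i\theta_i$ and $\kappa=\theta/\varpi$. Average consensus is the case $f_i(s)=(s-x_i(0))^2/2$, in which $\varpi_i=\theta_i=1$.

**Assumption 2** *$G$ is fixed and strongly connected. Each agent knows its out-degree and the weights of its incoming arcs.*

All our algorithms use two exchanges. In the first, agent $i$ compares its value with those of its in-neighbors through
$$y_i=\frac{(L_2x)_i}{d_i^{in}}\qquad\text{or}\qquad y_i=x_i-\min_{j:\,a_{ij}>0}x_j. \tag{2}$$
We call these the mean and the minimum comparison. Either may be used, provided that all agents use the same one.

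In the second exchange, agent $j$ releases an amount $u_j\ge0$ by broadcasting $u_j/d_j^{out}$, and agent $i$ receives $b_{ij}u_j$, where $b_{ij}=a_{ij}/d_j^{out}$. The net changes form the vector $-\mathcal Lu$, where
$$\mathcal L=L_1D_1^{-1}=I-[b_{ij}],\qquad 1_n^T\mathcal L=0.$$
Consider the random walk that moves from $j$ to $i$ with probability $b_{ij}$. Let $H\ge1$ be the largest expected time that it takes to reach one agent from another.

**Lemma 1** *There is $K\ge1$, depending only on $G$, such that for all $x\in\mathbb R^n$,*
$$y_i\le x_i-\min_jx_j,\qquad \max_jx_j-\min_jx_j\le K\max_jy_j.$$
*For the minimum comparison, $K$ can be taken to be the diameter of $G$.*

**Proof** The first inequality is immediate, and the second is trivial for constant $x$. For the minimum comparison, follow a shortest path from a minimizer of $x$ to a maximizer. Along each arc, $x$ increases by at most $\max_jy_j$.

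For the mean comparison, $x=y+D_2^{-1}Ax$. Run the irreducible Markov chain with transition matrix $D_2^{-1}A$ from a maximizer until it reaches a fixed minimizer. Then $\max x-\min x$ is the expected sum of $y$ over the agents visited before arrival, counted with multiplicity. Hence the maximal hitting time of this chain serves as $K$. ■

The next lemma says that a large amount of mass cannot circulate while avoiding a given agent.

**Lemma 2** *Let $q,q',U\in\mathbb R^n$ be nonnegative, with $q'=q-\mathcal LU$. Then for every agent $i$,*
$$1_n^TU\le H\,(1_n^Tq+2U_i).$$

**Proof** Let $h_j\in[0,H]$ be the expected time to reach $i$ from $j$, with $h_i=0$. The entry $(h^T\mathcal L)_j=h_j-\sum_lb_{lj}h_l$ equals $1$ for $j\ne i$ and is at least $-H$ for $j=i$. Therefore
$$\sum_{j\ne i}U_j-HU_i\le h^T(q-q')\le H\,1_n^Tq.$$
The claim follows since $H+1\le2H$. ■

**Lemma 3** *Let $m=1$ and $\sum_if_i'(x_i)=\sum_if_i'(\xi)$. Put $\mu=\min_ix_i$ and $E=\xi-\mu$. Then $\mu\le\xi\le\max_ix_i$, and*
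$$\sum_i\big(f_i'(x_i)-f_i'(\mu)\big)\le n\theta E,\qquad \|x-\xi1_n\|_\infty\le n\kappa E.$$

**Proof** The first claim holds because each $f_i'$ is strictly increasing. The displayed sum equals $\sum_i(f_i'(\xi)-f_i'(\mu))\le n\theta E$, and its $i$-th term is at least $\varpi(x_i-\mu)\ge0$. Thus both $x_i$ and $\xi$ lie in $[\mu,\mu+n\kappa E]$. ■

**Definition 1** *A protocol is memoryless of range $r\ge1$ if it has the form $\dot x=F(x)$ or $x(k+1)=x(k)+F(x(k))$ on $\mathbb R^n$, where $F$ is locally Lipschitz and $F_i$ depends only on the values of agents with a directed path of length at most $r$ to $i$.*

*It is $R$-local, for $R\ge r$, if on unit-weight digraphs the function $F_i$ is determined by $n$, $i$, and the labeled subgraph induced by the agents within undirected distance $R$ of $i$. It is anonymous if relabeling the agents only relabels $F$.*

The flow (1) is memoryless of range 2, is 2-local and anonymous, and does not use $n$.

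## 3 Rectified algorithms with continuous-time dynamics

Let $m=1$. With arbitrary gains $\beta_i>0$, the first algorithm is
$$\frac{d}{dt}f_i'(x_i)=-(\mathcal Lu)_i,\qquad u_i=\beta_i[y_i]_+. \tag{3}$$
In the variables $w_i=f_i'(x_i)$ this is a globally Lipschitz differential equation, so its solutions are unique and exist for all time. For average consensus with the mean comparison and $\beta_i=d_i^{in}d_i^{out}$, it is exactly (1).

**Theorem 1** *Let Assumptions 1 and 2 hold with $m=1$, and let $\xi$ solve $\sum_if_i'(\xi)=\sum_if_i'(x_i(0))$. There are $C,\delta>0$, depending only on $G$, $\varpi$, $\theta$ and the gains, such that every solution of (3) satisfies*
$$\|x(t)-\xi1_n\|\le Ce^{-\delta t}\|x(0)-\xi1_n\|.$$
*In particular, (1) achieves average consensus. For general costs, $\xi=x^*$ if each agent starts at the minimizer of its own cost.*

**Proof** Since $1_n^T\mathcal L=0$, the sum $\sum_if_i'(x_i)$ is constant, and Lemma 3 applies at all times. Put $\mu(t)=\min_ix_i(t)$ and $E(t)=\xi-\mu(t)$.

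An agent at the minimum has $u_i=0$, hence $\dot w_i\ge0$. The functions $x_i$ and $\mu$ are locally Lipschitz, and for almost every $t$ we have $\dot\mu=\dot x_i\ge0$ for such an agent. Thus $\mu$ is nondecreasing.

Write $E=E(0)$ and assume $E>0$, since otherwise the state is a consensus equilibrium. Put
$$e_i=x_i-\mu(0),\qquad q_i=f_i'(x_i)-f_i'(\mu(0)).$$
Then $e,q\ge0$, $\dot q=-\mathcal Lu$ and $1_n^Tq\le n\theta E$. Let $\underline\beta$ and $\overline\beta$ be the smallest and largest gains, and set
$$\lambda=\frac{\underline\beta}{8KH\overline\beta},\qquad T=\frac{5n\theta KH}{\underline\beta}.$$

We claim that every agent $i$ has $e_i>\lambda E$ at some time in $[0,T]$. Suppose that this fails for $i$. Since $\max x\ge\xi$ and $\lambda\le1/2$, we have $\max x-\min x\ge E/2$ throughout $[0,T]$. Lemma 1 gives $1_n^Tu\ge\underline\beta E/(2K)$ and $u_i\le\overline\beta\lambda E$. Lemma 2 with $U=\int_0^Tu\,dt$ then yields
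$$\frac{T\underline\beta E}{2K}\le Hn\theta E+2HT\overline\beta\lambda E=Hn\theta E+\frac{T\underline\beta E}{4K}.$$
Hence $T\le4n\theta KH/\underline\beta$, a contradiction.

An agent can lose what it has received only at a bounded relative rate, because $\dot q_i\ge-u_i\ge-(\overline\beta/\varpi)q_i$. Together with the claim and $\varpi e_i\le q_i\le\theta e_i$, this gives
$$e_i(T)\ge\eta E\ \text{ for all }i,\qquad \eta=\kappa^{-1}\lambda\exp(-\overline\beta T/\varpi).$$
Thus $E(T)\le(1-\eta)E(0)$. Neither $T$ nor $\eta$ depends on the initial state, so the estimate can be iterated. Lemma 3 and the bound $E(0)\le\|x(0)-\xi1_n\|$ complete the proof. ■

**Remark 1** Theorem 1 also solves the resource allocation problem of minimizing $\sum_ih_i(w_i)$ with $\sum_iw_i$ fixed, for smooth, strongly convex scalar $h_i$. Take $f_i$ to be the conjugate of $h_i$, so that $x_i=h_i'(w_i)$ is the marginal cost. The allocation $w(t)$ is feasible at all times, and the marginal costs become equal. The Laplacian-gradient flow of [19] has this property on weight-balanced digraphs.

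Algorithm (3) inverts the local gradients, and its limit depends on the initial state. One integrator removes both restrictions. Put $c_i=\varpi_i/2$ and consider
$$c_i\dot x_i=-\alpha\nabla f_i(x_i)-\big(\mathcal L(u+\alpha z)\big)_i,\qquad \dot z_i=u_i,\qquad u_i=\beta[y_i]_+. \tag{4}$$
With $\omega=\alpha\mathcal Lz$ and the mean comparison, this is the continuous-time algorithm of [13], up to local scalings and the rectifier.

**Theorem 2** *Let Assumptions 1 and 2 hold. In each of the following cases, every solution of (4) has $x_i(t)\to x^*$ exponentially for all $i$, and $z(t)$ converges.*

*(i) $m=1$, and $\alpha,\beta>0$ are arbitrary.*

*(ii) $m$ is arbitrary and $\beta\ge\Lambda\alpha>0$, where $\Lambda$ depends only on $G$ and the constants $\varpi_i,\theta_i$. The rate is then at least $\alpha/2$.*

**Proof** Define $g_i(s)=\nabla f_i(s)-c_is$ and $v_i=-(\mathcal Lz)_i-c_ix_i$. Then
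$$\dot v_i=\alpha\big(g_i(x_i)-v_i\big),\qquad c_i\dot x_i+\dot v_i=-(\mathcal Lu)_i,\qquad \sum_i(c_ix_i+v_i)=0. \tag{5}$$
The last identity holds for every initial state. It suffices to prove the claim about $x$, since $u=\dot z$ then decays exponentially.

(i) The difference quotients of $g_i$ lie in $[c_i,\theta]$. Put $\zeta_i=g_i^{-1}(v_i)$ and $\mu=\min_i\min\{x_i,\zeta_i\}$. If $x_i=\mu$, then $u_i=0$ and $\dot v_i\le0$, so $\dot x_i\ge0$. If $\zeta_i=\mu$, then $\dot v_i\ge0$. As in Theorem 1, $\mu$ is nondecreasing.

Consider the nonnegative quantities
$$e_i=x_i-\mu(0),\qquad r_i=v_i-g_i(\mu(0)),\qquad q_i=c_ie_i+r_i.$$
By (5), $\dot q=-\mathcal Lu$ and $S:=1_n^Tq=-\sum_if_i'(\mu(0))$. Hence $E:=x^*-\mu(0)\ge0$ and $n\varpi E\le S\le n\theta E$. Lemma 1 gives $u_i\le\beta e_i$, so
$$\alpha(c_ie_i-r_i)\le\dot r_i\le\alpha(\theta e_i-r_i),\qquad c_i\dot e_i\ge-(\beta+\alpha\theta)e_i. \tag{6}$$

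Let $I_j=\int_0^Te_j\,dt$. Integrating the upper bound on $\dot r_j$ gives $\int_0^Tr_j\,dt\le r_j(0)/\alpha+\theta I_j$. Consequently,
$$TS\le S/\alpha+2\theta\sum_jI_j.$$
Fix $i$. By Lemma 1, $e_j\le e_i+(K/\beta)1_n^Tu$ for all $j$. By Lemma 2,
$$I_j\le I_i+\frac{KH}{\beta}(S+2\beta I_i)\le3KH\,I_i+\frac{KHS}{\beta}.$$
For $T=1+1/\alpha+2n\theta KH/\beta$, the last two displays give $I_i\ge S/(6n\theta KH)$.

Thus each $e_i$ reaches $S/(6n\theta KHT)$ at some time in $[0,T]$. By (6), $e_i\ge\eta E$ on $[T,T+1]$ for all $i$, where $\eta>0$ does not depend on the initial state. By (6) again, $r_i(T+1)\ge(1-\exp(-\alpha))c_i\eta E$. Since $\zeta_i-\mu(0)\ge r_i/\theta$, the gap $x^*-\mu$ shrinks by a fixed factor in each interval of length $T+1$. Finally, $c_ie_i\le S\le n\theta E$, applied with the time origin moved to $t$, gives
$$0\le x_i(t)-\mu(t)\le \frac{n\theta}{c_i}\,\big(x^*-\mu(t)\big).$$
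This proves (i).

(ii) Let $\bar x=\sum_ic_ix_i/\sum_ic_i$ and $\tilde x_i=x_i-\bar x$. Let $\Phi_t$ be the flow of $c_i\dot x_i=-(\mathcal L[y]_+)_i$. Apply Theorem 1 to each coordinate, with the costs $c_is^2/2$. This gives $\|\Phi_t\tilde x\|\le Ce^{-2\delta t}\|\tilde x\|$ for some $C\ge1$ and $\delta>0$. Define
$$W(\tilde x)=\sup_{t\ge0}e^{\delta t}\|\Phi_t\tilde x\|.$$
The supremum may be restricted to $t\le(\ln C)/\delta$, so $W$ is globally Lipschitz. Moreover, $W(\tilde x)\ge\|\tilde x\|$ and $W(\Phi_t\tilde x)\le e^{-\delta t}W(\tilde x)$.

Put $P=\|\bar x-x^*\|$ and $Q=\|(v_i-g_i(x^*))_{i=1}^n\|$. Along (4), for almost every $t$,
$$\begin{aligned}
\dot P&\le-2\alpha P+\alpha C_1W,\\
\dot Q&\le-\alpha Q+\alpha C_1(P+W),\\
\dot W&\le-\beta\delta W+\alpha C_1(P+Q+W),
\end{aligned}$$
where $C_1>0$ does not depend on $\alpha$, $\beta$ or $m$. The first line follows from $\sum_ic_i\dot x_i=-\alpha\sum_i\nabla f_i(x_i)$, strong convexity, and $\sum_i\varpi_i=2\sum_ic_i$. The second follows from (5). The third holds because $\tilde x$ obeys the equation of $\Phi_{\beta t}$, perturbed by a fixed linear function of $\dot v$.

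Take $a=2C_1$, $b=(1+a)C_1$ and $V=W+aQ+bP$. If $\beta\delta/\alpha\ge\frac12+C_1(1+a+b)$, then $\dot V\le-\alpha V/2$. ■

**Remark 2** Linear saddle-point dynamics can diverge even on balanced digraphs unless a gain is chosen suitably [20]. In case (i), the rectifier removes the balance condition, the gain condition and the initialization together.

## 4 Rectified algorithms with discrete-time dynamics

For $\gamma\ge0$, define the rectifier
$$\phi(s)=\frac{1}{2+\gamma}\min\big\{[s]_+,\ [s]_+^{1+\gamma}\big\}.$$
Both $\phi(s)$ and $s-\phi(s)$ are nondecreasing, and $\phi(s)\le[s]_+/2$. For $m=1$, the algorithm is
$$f_i'(x_i(k+1))=f_i'(x_i(k))-(\mathcal Lu(k))_i,\qquad u_i(k)=\varpi_i\,\phi(y_i(k)). \tag{7}$$
For average consensus it reads $x(k+1)=x(k)-\mathcal L\phi(y(k))$, which is memoryless of range 2.

**Theorem 3** *Let Assumptions 1 and 2 hold with $m=1$, and define $\xi$ as in Theorem 1. For every $\gamma\ge0$ and every initial state, (7) converges to $\xi1_n$. Moreover:*

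*(i) If $\gamma=0$, then $\|x(k)-\xi1_n\|\le C\rho^k\|x(0)-\xi1_n\|$, where $C$ and $\rho<1$ depend only on $G$ and $\kappa$.*

*(ii) If $\gamma>0$, $\max x(0)-\min x(0)\le1$ and $0<\varepsilon\le1$, then $\|x(k)-\xi1_n\|_\infty\le\varepsilon$ for all*
$$k\ge C_\gamma\big(n\kappa K^{1+\gamma}H\big)^{1+1/\gamma}\Big(\frac{n\kappa}{\varepsilon}\Big)^{\gamma}, \tag{8}$$
*where $C_\gamma$ depends only on $\gamma$.*

**Proof** The gradient sum is conserved. Strong convexity gives
$$f_i'(x_i(k+1))\ge f_i'(x_i(k))-\varpi_i\phi(y_i(k))\ge f_i'\big(x_i(k)-\phi(y_i(k))\big).$$
Hence $x_i(k+1)\ge x_i(k)-\phi(y_i(k))$. By Lemma 1, $\mu(k)=\min_ix_i(k)$ is nondecreasing. Define $E(k)$, $e_i$ and $q_i$ as in the proof of Theorem 1. Then
$$e_i(k+1)\ge e_i(k)-\phi(e_i(k)). \tag{9}$$

We first estimate the progress made in one epoch. Suppose that $0<\Delta\le E(0)\le2\Delta$, and set
$$p=\phi\Big(\frac{\Delta}{2K}\Big),\qquad T=\Big\lceil\frac{5n\kappa H\Delta}{p}\Big\rceil.$$
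Let $\sigma$ be any number with
$$0<\sigma\le\Delta/2,\qquad \phi(\sigma)\le p/(4\kappa H). \tag{10}$$
Suppose that some agent has $e_i(k)\le\sigma$ for all $k<T$. At these times $\max x-\min x\ge\Delta/2$, so $1_n^Tu\ge\varpi p$, while $u_i\le\theta\phi(\sigma)$. Lemmas 2 and 3, with $U=\sum_{k<T}u(k)$, give
$$Tp\le2\kappa H\big(n\Delta+T\phi(\sigma)\big)\le2n\kappa H\Delta+Tp/2.$$
This contradicts the choice of $T$. Thus every $e_i$ exceeds $\sigma$ before time $T$. Since $s-\phi(s)$ is nondecreasing, iterating (9) yields
$$E(0)-E(T)\ge\max\{2^{-T}\sigma,\ \sigma-T\phi(\sigma)\}. \tag{11}$$

(i) For $\gamma=0$, take $\Delta=E(0)$ and $\sigma=\Delta/(8\kappa HK)$. Then (10) holds, and $T=\lceil20n\kappa HK\rceil$ does not depend on the state. By (11), $E$ shrinks by a fixed factor every $T$ steps. Lemma 3 gives (i).

(ii) For $\gamma>0$, we have $\phi(s)/s\to0$ as $s\downarrow0$. We can therefore choose $\sigma\in(0,\Delta/2]$ with $T\phi(\sigma)\le\sigma/2$. This implies (10), because $\phi(\sigma)\le\Delta/(4T)\le p/(20n\kappa H)$. By (11), $E$ decreases by at least $\sigma/2$ in every epoch that starts with $E\in[\Delta,2\Delta]$. It thus passes from $2\Delta$ to $\Delta$ within $T\lceil2\Delta/\sigma\rceil$ steps. This proves convergence from every initial state.

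Now let $\Delta\le1$ and $M=12n\kappa H(2K)^{1+\gamma}$. Then $T\le\frac12(2+\gamma)M\Delta^{-\gamma}$. The choice $\sigma=\Delta M^{-1/\gamma}$ satisfies $\sigma\le\Delta/2$ and $T\phi(\sigma)\le\sigma/2$. The passage from $2\Delta$ to $\Delta$ therefore takes at most
$$\tfrac32(2+\gamma)M^{1+1/\gamma}\Delta^{-\gamma}$$
steps. Since $E(0)\le1$, we sum this bound over $\Delta=\frac12,\frac14,\dots$, stopping at the first $\Delta\le\varepsilon/(n\kappa)$. The sum is geometric, and Lemma 3 gives (8). ■

For average consensus with the minimum comparison, we have $\kappa=1$ and $K<n$. The choice $\gamma=1$ gives $O(n^3K^4H^2/\varepsilon)$ iterations. For any fixed $\gamma>0$, the bound is $H^{1+1/\gamma}$ times a polynomial in $n$ and $1/\varepsilon$.

The hitting time can be exponential in $n$, but its presence is not caused by the lack of memory. Call
$$x(k+1)=x(k)-\mathcal Lu(k),\qquad 0\le u(k)\le x(k), \tag{12}$$
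a *transport scheme*. The releases may be chosen centrally, with full knowledge of the graph and the past. Averaging of nonnegative data by (7) is such a scheme.

**Theorem 4** *Let Assumption 2 hold. Suppose that, from each standard basis vector $x(0)$, some transport scheme attains $\|x(k)-\frac1n1_n\|_\infty\le\frac1{2n}$ within $T$ steps. Then $T\ge H/(2n)$.*

**Proof** Fix $i$, and let $\pi_j(s)$ be the probability that the random walk from $j$ reaches $i$ within $s$ steps. For every $j$ and $s\ge1$,
$$\pi_j(s-1)\le\pi_j(s),\qquad \sum_lb_{lj}\pi_l(s-1)\le\pi_j(s).$$
Apply the first inequality to the mass that stays and the second to the mass that moves. It follows that $\sum_l\pi_l(T-k)x_l(k)$ is nonincreasing along (12). Starting from the $j$-th basis vector, we obtain $\pi_j(T)\ge x_i(k)$ for all $k\le T$. Hence $\pi_j(T)\ge1/(2n)$ for every $j$. By the Markov property, the expected time to reach $i$ is at most $2nT$. ■

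**Remark 3** The rate $\rho$ obtained in Theorem 3(i) is extremely close to one, and we claim no polynomial bound for $\gamma=0$. The superlinear rectifier helps because a small gain at an agent then survives a whole epoch, as (11) shows. Push-sum outputs a ratio and is not a transport scheme. Its time is governed by the spectral gap and the logarithm of the equilibrium skewness [10], and can be much smaller than $H$. The improvement here concerns the state and the information required, and is not a speedup over push-sum.

We now turn to vector costs. Divide time into sweeps $s=1,2,\dots$, where sweep $s$ consists of $m$ phases of $T_s$ iterations each. In phase $l$, the agents compute $y$ from the $l$-th coordinates of their states and set
$$\nabla f_i(x_i(k+1))=\nabla f_i(x_i(k))-(\mathcal Lu(k))_i\,\mathbf e_l,\qquad u_i=\tfrac12\varpi_i[y_i]_+. \tag{13}$$
Here $\mathbf e_l$ is the $l$-th basis vector of $\mathbb R^m$. Each update is a local minimization of $f_i$ plus a linear term. All messages are scalars, and an agent stores only $x_i$ and the iteration count.

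**Theorem 5** *Let Assumptions 1 and 2 hold, and let $x_i(0)=\arg\min f_i$. There is $T_0$, depending only on $G$ and $\kappa$, with the following property. If $T_s\ge T_0$ for all large $s$, then throughout sweep $s$ of (13),*
$$\max_i\|x_i-x^*\|^2=O\Big(\big(1-\tfrac{1}{8m\kappa^2}\big)^{s}\Big).$$
*In particular, any one schedule with $T_s\to\infty$ works on every strongly connected digraph.*

**Proof** We view (13) as inexact block coordinate descent on the dual problem and use the standard descent argument (cf. [21]). Let $f_i^*$ be the conjugate of $f_i$, and put $w_i=\nabla f_i(x_i)$ and $\Psi(w)=\sum_if_i^*(w_i)$. Then $\nabla\Psi(w)=x$. The function $\Psi$ is $1/\theta$-strongly convex, and its gradient is $1/\varpi$-Lipschitz.

The iterates stay in $\mathcal W=\{w:\sum_iw_i=0\}$. On this space, $\Psi$ attains its minimum $\Psi^*$ at $w_i=\nabla f_i(x^*)$. The space $\mathcal W$ is the orthogonal sum of its subspaces $\mathcal W_l$ supported on coordinate $l$.

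During phase $l$, only the entries $w_{il}$ change. The map $w_{il}\mapsto x_{il}$ has difference quotients in $[1/\theta_i,1/\varpi_i]$. Its inverse is therefore the derivative of a scalar cost satisfying Assumption 1, and the phase is an instance of (7) with $\gamma=0$.

Let $w$ be the starting point of the phase, let $\hat w^l$ minimize $\Psi$ on $w+\mathcal W_l$, and put $d_l=\|w-\hat w^l\|$. The point $\hat w^l$ is characterized by equality of the $x_{il}$. By Theorem 3(i), the distance to $\hat w^l$ after $k$ steps is at most $\kappa C\rho^kd_l$. Choose $T_0$ with $\kappa C\rho^{T_0}\le1/(2\sqrt\kappa)$. A phase of length at least $T_0$ then has net displacement at most $2d_l$, and it decreases $\Psi$ by at least
$$\frac{d_l^2}{2\theta}-\frac{d_l^2}{8\kappa\varpi}\ge\frac{d_l^2}{4\theta}.$$

Let $w^0$ be the starting point of such a sweep, and put $Z=\sum_ld_l^2$. Orthogonality gives $\|w^0-\hat w^l\|^2\le4Z$ for each $l$. The $\mathcal W_l$-component of $\nabla\Psi$ vanishes at $\hat w^l$, so its squared norm at $w^0$ is at most $4Z/\varpi^2$. Strong convexity now yields
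$$\Psi(w^0)-\Psi^*\le2m\theta Z/\varpi^2.$$
The sweep decreases $\Psi$ by at least $Z/(4\theta)$, which is at least $(\Psi(w^0)-\Psi^*)/(8m\kappa^2)$.

Within the sweep, all iterates remain within $(1+\kappa C)\sqrt Z$ of $w^0$, and $Z\le4\theta(\Psi(w^0)-\Psi^*)$. Strong convexity of $\Psi$ and the Lipschitz bound on $\nabla\Psi$ give the stated estimate. ■

## 5 Necessity of the second exchange and of a restriction on switching

Reference [13] observes that its own algorithm needs the second exchange. The next theorem shows that every local memoryless protocol needs it, even with identifiers and knowledge of $n$.

**Theorem 6** *Let $n\ge12R+2$. Suppose that an $R$-local memoryless protocol of range $r$ achieves average consensus from every initial state on every strongly connected unit-weight digraph with $n$ agents. Then:*

*(i) $r\ge2$.*

*(ii) If the protocol is anonymous and runs in continuous time, then it fails to reach consensus for some initial state and some signal that switches among directed cycles through all agents. The signal has finitely many switches in each bounded interval.*

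**Proof** All points of a trajectory lead to the same limit, so they have the same average. Hence $1_n^TF=0$. Every consensus vector is the limit of a trajectory and is therefore an equilibrium. It follows that $F_i(x)=0$ whenever all values within range of $i$ are equal.

Call a directed path of $4R$ agents, all of in-degree and out-degree one, a *window*. Give the first half of a window $\mathcal P$ the value $a$ and the second half the value $b$. Let $J_{\mathcal P}(a,b)$ be the sum of $F_i$ over the first $r$ agents of the second half. By locality, this number does not depend on the rest of the graph.

Take three disjoint ordered lists $\mathcal P,\mathcal P',\mathcal Q$ of $4R$ agents. First form a directed cycle consisting of $\mathcal P$ with values $(a,b)$, then $\mathcal Q$ with values $(b,a)$, then all other agents with value $a$. Only the $r$ agents after each change of value can have $F_i\ne0$. Thus
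$$J_{\mathcal P}(a,b)+J_{\mathcal Q}(b,a)=0.$$

Next let one further agent, with value $a$, feed both $\mathcal P$ and $\mathcal P'$, each with values $(a,b)$. Both windows lead to another agent, with value $b$, which feeds $\mathcal Q$ with values $(b,a)$. From $\mathcal Q$, a path through the remaining agents, all with value $a$, returns to the first agent. This graph is strongly connected, so
$$J_{\mathcal P}(a,b)+J_{\mathcal P'}(a,b)+J_{\mathcal Q}(b,a)=0.$$
Subtracting the two identities gives
$$J_{\mathcal P'}(a,b)=0\quad\text{for every window }\mathcal P'\text{ and all }a,b. \tag{14}$$

Let $\chi$ have $\lfloor n/2\rfloor$ entries equal to $0$ and the others equal to $1$. Let $\mathcal G$ be the set of directed cycles through all agents on which the zeros of $\chi$ are consecutive. Write $F^G$ for the protocol on $G$. By (14), for each $G\in\mathcal G$, the entries of $F^G(\chi)$ sum to zero over each level set of $\chi$.

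(i) If $r=1$, at most one entry in each level set can be nonzero. Hence $F^G(\chi)=0$, which contradicts convergence from $\chi$.

(ii) The family $\mathcal G$ is invariant under permutations within the level sets. By anonymity, $\sum_{G\in\mathcal G}F^G(\chi)$ is constant on each level set, and hence is zero.

Let $\ell$ be a common Lipschitz constant of the $F^G$ on the closed unit ball around $\chi$, and put $\epsilon_k=(2e^\ell)^{-k}$. On $[k,k+1]$, run repeatedly through $\mathcal G$ with equal dwell times, fast enough that
$$\Big\|\int_t^{k+1}F^{G(\tau)}(\chi)\,d\tau\Big\|\le\frac{\epsilon_{k+1}}{2}\qquad\text{for all }t\in[k,k+1].$$
If $\|x(k+1)-\chi\|\le\epsilon_{k+1}$, then Grönwall's inequality in reverse time gives
$$\|x(t)-\chi\|\le\tfrac32e^\ell\epsilon_{k+1}<\epsilon_k\qquad\text{on }[k,k+1].$$
For each $N$, solve backward from $x(N)=\chi$. The resulting initial states lie in the unit ball around $\chi$ and have a limit point. By continuous dependence, the solution from that point satisfies $\|x(t)-\chi\|\le\epsilon_k$ on $[k,k+1]$ for every $k$. It converges to $\chi$, which is not a consensus vector. ■

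## 6 Examples

**Example 1** On the unit-weight directed cycle with $n$ agents, $L_1=L_2$, and $L_1L_2$ has the eigenvalue
$$\lambda=(1-e^{2\pi\mathrm i/n})^2,\qquad \operatorname{Re}\lambda=-4\sin^2(\pi/n)\cos(2\pi/n).$$
For $n\ge5$ the real part is negative, so $\dot x=-L_1L_2x$ is unstable. With $f_i(s)=s^2/2$, the corresponding mode of the continuous-time algorithm of [13] has characteristic polynomial $(s+\alpha)(s+\beta\lambda)$. That algorithm is therefore unstable for all positive gains. On the same instance, (4) converges for all positive gains.

**Example 2** Take the unbalanced digraph with unit-weight arcs $1\to2$, $1\to3$, $2\to3$ and $3\to1$. Averaging by (7), with $\gamma=0$ and the mean comparison, gives the following exact values.

| $k$ | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| 0 | 0 | 12 | 0 |
| 1 | 0 | 6 | 6 |
| 2 | 1.5 | 3 | 7.5 |
| 3 | 4.125 | 2.25 | 5.625 |

The sum is conserved and the minimum never decreases. The maximum rises at the second step, so the update is not a convex combination of the current values.

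## 7 Conclusion

A rectifier between the out-degree and in-degree Laplacians yields exact average consensus on every fixed strongly connected digraph, with one state per agent and no global information. Among local memoryless protocols on large networks, its two-hop range is the smallest possible. For smooth, strongly convex costs, it yields distributed optimization for all gains in the scalar case, and with a large gain or a shared counter in the vector case.

Two questions remain open. The first is whether general vector costs admit a time-invariant local algorithm with no auxiliary state and no tuning to the graph. The second is whether a local memoryless protocol can average in time polynomial in $n$, $H$ and $\log(1/\varepsilon)$.
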